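# On the Limits of the Nyquist Diagram for SISO Lur'e Systems: A Converse Circle Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The circle criterion, and the *Scaled Relative Graph* (SRG) tests that extend it, read the stability and $L_2$-gain of a Lur'e system from the Nyquist diagram. For a given plant they can be very conservative. We show that this conservatism is inherent in the diagram, viewed as a subset of the plane. Take a strictly proper rational plant, and fix a nonlinearity that is smooth near zero and whose sector bounds are its gains at zero and at infinity, such as saturation, deadzone or $\tanh$. If the linearized loop is stable and the diagram enters the interior of the critical disk, then some rational plant with *exactly* the same Nyquist diagram, extended SRG and stabilizing gains has a nonconstant periodic solution. Over the same family of plants, the gain bound of the generalized circle criterion is exact. This holds for every Lipschitz nonlinearity in the incremental case, and for every odd Lipschitz nonlinearity in the non-incremental case. For stable plants and deadzone-type nonlinearities we also prove converses of the off-axis circle and Popov criteria, in which the plot is reproduced to any prescribed accuracy. The order of the constructed plants is not restricted.

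## 1. Introduction

The classical stability tests for a Lur'e system, a linear plant in feedback with a static nonlinearity, are carried out on a picture. The circle criterion [2,3] uses the Nyquist diagram, the off-axis circle criterion [4] uses its positive-frequency half, and the Popov criterion [5] uses the Popov plot. The *Scaled Relative Graph* (SRG) [7,8] has renewed interest in such tests. Krebbekx, Tóth and Das [1] introduced the extended SRG, which combines the Nyquist diagram with encirclement information and equals the hard SRG [9]. They used it to bound the $L_2$-gain in terms of the separation between the diagram and the critical disk.

These criteria are not necessary for stability [10–12], and neither is the O'Shea–Zames–Falb test [13]. Existing converse theorems recover necessity by enlarging the class of nonlinearities, either to dynamic operators [14,15] or to vector-valued maps acting on copies of the plant [16]. They do not address a fixed scalar nonlinearity such as saturation. At the other extreme, the Kalman conjecture replaces the critical disk by its real diameter. It is refuted by particular plants [17–19], and in discrete time a destabilizing nonlinearity can be constructed for plants that meet a phase condition [20]. This leaves open whether some graphical test between the disk and its diameter is valid, possibly one adapted to the nonlinearity.

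In this paper, we fix both the picture and the nonlinearity, and let the plant range over systems that produce this picture. A test that sees only the picture must be valid for all of them. All plants are rational, strictly proper and *Single-Input Single-Output* (SISO). We obtain the following results.

- *Converse circle criterion* (Theorem 1, Corollary 1). Suppose the nonlinearity is $C^2$ near zero and its sector bounds are its gains at zero and at infinity. Apart from tangency, the circle criterion is then necessary and sufficient for global exponential stability of all plants in a family with one Nyquist diagram and one extended SRG. Every diagram that satisfies Kalman's hypothesis and enters the critical disk belongs to a counterexample to his conjecture.
- *Converse off-axis circle and Popov criteria* (Theorem 2). For stable plants, strict failure of either criterion yields plants with arbitrarily close plots that oscillate with a deadzone.
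- *Exact gain* (Theorem 3). The bound of [1] equals the worst-case incremental gain for each Lipschitz nonlinearity, and the worst-case gain for each odd Lipschitz nonlinearity.
- *Incremental converse* (Theorem 4). Apart from tangency, the circle criterion is necessary for incremental stability of the family, for each nonlinear Lipschitz function.

The proofs use several classical ideas: reactance transformations [23], quadratic phases that give a signal a low peak value [24,27], Gauss sums [28], and Lyapunov–Schmidt reduction near a homoclinic orbit [25]. The phase limitations in [21] show that rapid phase changes can rule out a multiplier. Here such changes are used to produce an actual periodic solution.

Section 2 contains the preliminaries and Section 3 defines the family of plants. Section 4 constructs periodic solutions, Section 5 proves the converse theorems, and Section 6 gives examples.

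## 2. Preliminaries

### 2.1 Notation and Conventions

The open right half-plane is $\mathbb C_+$, and $D_{[k_1,k_2]}$ is the closed disk with diameter $[k_1,k_2]\subset\mathbb R$. We identify $\mathbb C$ with $\mathbb R^2$ and set $1/0=\infty$ and $1/\infty=0$.

A *plant* is a nonzero, strictly proper, real rational function $G$. It is stable if $G\in RH_\infty$. Its Nyquist diagram is the set $\operatorname{Nyq}(G)=\{G(j\omega):\omega\in\mathbb R\cup\{\infty\}\}$. Its extended SRG [1] is the union of the hyperbolic convex hull of $\operatorname{Nyq}(G)$ and the points whose Nyquist count is positive. By the argument principle, these are the finite points of $G(\mathbb C_+)\setminus\operatorname{Nyq}(G)$.

A *nonlinearity* is a locally Lipschitz map $\phi:\mathbb R\to\mathbb R$ with $\phi(0)=0$. We write $\phi\in[k_1,k_2]$ if all ratios $\phi(x)/x$ lie in $[k_1,k_2]$, and $\partial\phi\in[k_1,k_2]$ if all difference quotients do. We also set
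$$\mu_\phi(b)=\frac{2}{b^2}\int_0^b\phi(x)\,dx,\qquad b\ne0 .$$

We call $\phi$ *regular* if it is $C^2$ near $0$. A regular $\phi\in[k_1,k_2]$, with $k_1<k_2$, is *anchored* in $[k_1,k_2]$ if
$$\Big\{\phi'(0),\ \lim_{x\to+\infty}\phi(x)/x\Big\}=\{k_1,k_2\}.$$
In that case $\mu_\phi(b)\to\lim_{x\to+\infty}\phi(x)/x$ as $b\to+\infty$. The unit saturation $\operatorname{sat}$, the deadzone $\operatorname{dz}(x)=x-\operatorname{sat}(x)$ and $\tanh$ are anchored in $[0,1]$.

### 2.2 Signals, Systems and Stability

For a minimal realization $(A,B,C)$ of $G$, the Lur'e system $\Sigma(G,\phi)$ is
$$\dot x=Ax+Be,\qquad y=Cx,\qquad e=r-\phi(y).$$
It *oscillates* if it has a nonconstant periodic solution for $r=0$. A gain $\kappa\in\mathbb R$ is *stabilizing* if $A-\kappa BC$ is Hurwitz, that is, if $-1/\kappa\notin G(\mathbb C_+)\cup\operatorname{Nyq}(G)$.

The closed-loop relation $T_G=(G^{-1}+\phi)^{-1}$ consists of the pairs $(r,y)$ in $L_2[0,\infty)$ that arise from $x(0)=0$. As in [1], its gain $\gamma(T_G)$ is the supremum of $\|y\|/\|r\|$, and its incremental gain $\Gamma(T_G)$ is the supremum of $\|y_1-y_2\|/\|r_1-r_2\|$. The system is *incrementally stable* if $T_G$ has domain $L_2$ and $\Gamma(T_G)<\infty$.

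### 2.3 Graphical Criteria

The critical disk of $[k_1,k_2]$ is $-D_{[k_1,k_2]}^{-1}$. The diagram *misses* it if the two sets are disjoint. It *enters* it if $-1/G(j\omega)$ is an interior point of $D_{[k_1,k_2]}$ for some $\omega$. Otherwise it is *tangent*. Put
$$\operatorname{sep}(G;k_1,k_2)=\operatorname{dist}\big(\operatorname{Nyq}(G)^{-1},-D_{[k_1,k_2]}\big).$$

The *circle criterion holds* if the diagram misses the critical disk and one gain in $[k_1,k_2]$, hence every one, is stabilizing. For $\phi\in[k_1,k_2]$ the origin is then globally exponentially stable [26, Sec. 7.1], and $\gamma(T_G)\le1/\operatorname{sep}$ [1]. For $\partial\phi\in[k_1,k_2]$ the system is incrementally stable with $\Gamma(T_G)\le1/\operatorname{sep}$ [1,3].

For a stable plant, let $\Pi(G)$ be the closure of the range of
$$p_G(\omega)=\big(\operatorname{Re}G(j\omega),\ w(\omega)\operatorname{Im}G(j\omega)\big)$$
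in one of the following cases.

| Case | Frequencies | $w(\omega)$ | Criterion | Nonlinearities covered |
|---|---|---|---|---|
| (C) | $\omega\in\mathbb R$ | $1$ | circle | $\phi\in[0,k]$ |
| (O) | $\omega\ge0$ | $1$ | off-axis circle | $\partial\phi\in[0,k]$ |
| (P) | $\omega\ge0$ | $\omega$ | Popov | $\phi\in[0,k]$ |

Each criterion asks that the plot lie strictly to the right of a non-horizontal line through $-1/k$ [6]. Equivalently,
$$\operatorname{conv}\Pi(G)\cap(-\infty,-1/k]=\emptyset. \tag{1}$$
Without the convex hull, (1) says that all gains in $[0,k]$ are stabilizing.

## 3. Plants with the Same Nyquist Diagram

**Definition 1.** A *Foster function* is a finite sum $Z(s)=\ell s+\sum_i\rho_is/(s^2+\nu_i^2)$ with $\ell,\rho_i,\nu_i>0$. We write $\mathcal P(G)$ for the set of all compositions $G\circ Z$. It contains $G$.

**Lemma 1.** *Every $\tilde G\in\mathcal P(G)$ is a plant with the same Nyquist diagram, extended SRG and stabilizing gains as $G$.*

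*Proof.* The real part of $Z(s)$ has the sign of $\operatorname{Re}s$, and $Z$ maps the Riemann sphere onto itself. Hence $Z$ maps each of $\mathbb C_+$ and $j\mathbb R\cup\{\infty\}$ onto itself. This gives $\operatorname{Nyq}(\tilde G)=\operatorname{Nyq}(G)$ and $\tilde G(\mathbb C_+)=G(\mathbb C_+)$. Strict properness follows from $Z(\infty)=\infty$. ∎

The plant $G\circ Z$ traverses the diagram $\deg Z$ times. This lets us choose which point of the diagram occurs at each harmonic of a periodic signal.

**Lemma 2.** *Let $N\ge1$, $R>0$ and $\ell\ge2R$. There are Foster functions $Z_\omega$, indexed by $\omega\in[-R,R]^N$, with fixed poles and with residues affine in $\omega$, such that for integers $n$*
$$Z_\omega(jn)=j\omega_n\quad(1\le n\le N),\qquad \frac{Z_\omega(jn)}{jn}\in[\ell/2,\ell]\quad(n>N).$$

*Proof.* Take $\nu_i^2=i^2-\eta$ and $\rho_i=\eta a_i$ for $1\le i\le N$, where $0<\eta<1$. Then
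$$\frac{Z(jn)}{jn}=\ell-\sum_{i=1}^N\frac{\eta a_i}{n^2-i^2+\eta}.$$
The interpolation conditions are a linear system for $a$ with matrix $I+O(\eta)$ and right-hand sides $\ell-\omega_n/n\in[\ell/2,3\ell/2]$. For small $\eta$, the solution is affine in $\omega$ and lies in $[\ell/4,2\ell]^N$. For $n>N$ the sum then lies in $[0,2\ell N\eta]\subset[0,\ell/2]$. ∎

## 4. Periodic Solutions from the Convex Hull of a Plot

In this section the loop has the positive feedback form $u=H\psi(u)$, where $H$ is a stable plant and $\psi$ is regular with $\psi'(0)=0$.

The idea is as follows. We assign points of the plot to the harmonics so that their local averages are real and follow a low-pass characteristic. The averaged loop supports a pulse. The deviations from the average add a signal whose energy is not small, but whose amplitude is. Since $\psi'(0)=0$, the nonlinearity barely responds to that signal, and the pulse survives.

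### 4.1 The Pulse

Norms in this section are taken on $\mathbb R$. For $\alpha>0$, let $M$ be convolution with $\frac\alpha2e^{-|\tau|}$. Its Fourier multiplier is $m(\xi)=\alpha/(1+\xi^2)$.

**Lemma 3.** *For almost every $\alpha$ with $0<1/\alpha<\sup\mu_\psi$, the equation*
$$-U''+U=\alpha\psi(U)$$
*has an even solution such that $U$ and $U'$ decay exponentially and $U'(\tau)\neq0$ for $\tau\ne0$.*

*Put $F=\psi(U)$ and $q=\psi'(U)$, and choose $\chi\in C_c^\infty(\mathbb R)$ with $\langle\chi,U'\rangle=1$. Then*
$$\mathcal A(h,\lambda)=h-qMh-\lambda\chi$$
*is an isomorphism from $\{F'\}^\perp\times\mathbb R$ onto $L_2(\mathbb R)$.*

*Proof.* The function $\mu=\mu_\psi$ is $C^1$ away from $0$ and tends to $0$ there. By Sard's theorem we may assume that $1/\alpha$ is a regular value. After a reflection, this value is taken at a smallest positive point $x_*$, and $\mu'(x_*)>0$.

The solution with $U(0)=x_*$ and $U'(0)=0$ satisfies
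$$U'^2=U^2(1-\alpha\mu(U)),\qquad U''(0)=-\tfrac\alpha2x_*^2\mu'(x_*)<0.$$
It is even and decreases strictly to $0$ on $(0,\infty)$, with $U'/U\to-1$. As $U'\ne0$ away from $\tau=0$, the function $\psi$ is differentiable at $U(\tau)$ for almost every $\tau$. Thus $q$ is defined almost everywhere. Regularity of $\psi$ gives $|q|\le\text{const}\,|U|$, so $qM$ is a Hilbert–Schmidt operator.

We have $U=MF$, $F'=qU'$ and $U'=MF'$. If $h=qMh$, then $g=Mh\in H^2(\mathbb R)$ solves $-g''+g=\alpha qg$, and so does $U'$. Their Wronskian is constant and integrable, hence zero. Therefore $\ker(I-qM)$ is spanned by $F'$.

By the Fredholm alternative, the kernel of the adjoint $I-Mq$ is also one-dimensional. It contains $U'$. So the range of $I-qM$ is $\{U'\}^\perp$, which does not contain $\chi$. ∎

### 4.2 Persistence of the Pulse

Fix $\alpha$ and $U$ as in Lemma 3. For $K\ge1$, put $I_K=[-\pi K,\pi K]$ and $\xi_n=n/K$. The coefficients of a real $f\in L_2(\mathbb R)$ are
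$$f_n=(2\pi K)^{-1/2}\int_{I_K}f(\tau)e^{-j\xi_n\tau}d\tau .$$
For a bounded sequence $t$ with $t_{-n}=\bar t_n$, let $M_tf$ be the function on $I_K$ with coefficients $t_nf_n$, extended by zero. Define
$$|t|_*=\sup_f\frac{\|M_tf\|_\infty}{\|f\|_1+\|f\|_2}.$$
The Cauchy–Schwarz inequality, and for finitely supported $t$ the convolution formula, give
$$|t|_*\le\Big(\frac1{2\pi K}\sum_n|t_n|^2\Big)^{1/2},\qquad |t|_*\le\frac1{2\pi K}\sup_\tau\Big|\sum_nt_ne^{j\xi_n\tau}\Big|. \tag{2}$$
We also write $m$ for the sequence $m(\xi_n)$.

**Proposition 1.** *Given $C_0>0$, there are $B_0,\rho_0>0$ such that each $\rho\in(0,\rho_0]$ admits $\sigma,K_0>0$ with the following property. Put*
$$\mathcal F=\{f:\ \|f-F\|_2\le\rho,\ \|f-F\|_1\le B_0\}.$$
*Let $K\ge K_0$. Let $t(c)$, $c\in[-1,1]$, be sequences as above such that $c\mapsto((1+|n|)t_n(c))_n$ is continuous into $\ell_\infty$, and*

- (a) *$|t_n(c)|\le C_0$ for all $n$ and $c$;*
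- (b) *$|t(c)-m|_*\le\sigma$ for all $c$;*
- (c) *$Q_c(f):=\sum_{n\ge1}n\operatorname{Im}t_n(c)\,|f_n|^2$ satisfies $Q_{-1}(f)<0<Q_1(f)$ for all $f\in\mathcal F$.*

*Then, for some $c$, there is a nonconstant continuous $2\pi K$-periodic function $u$ with $u=M_{t(c)}\psi(u)$ on $I_K$.*

*Proof.* By regularity there is $L$ such that
$$|\psi(a+v)-\psi(a)|\le L(|a|+|v|)\,|v| \tag{3}$$
whenever $|a|,|a+v|\le\|U\|_\infty+1$. In particular $|q|\le L|U|$. Write $\|g\|_\circ=\|g\|_2+\|g\|_\infty$.

*Step 1: estimates.* We first claim that
$$\|\psi(U+g)-F-qg\|_2=o(\|g\|_\circ)\qquad\text{as }\|g\|_\circ\to0. \tag{4}$$
By (3), the region $|\tau|\ge R$ contributes at most $L(2\sup_{|\tau|\ge R}|U|+\|g\|_\infty)\|g\|_2$. On $|\tau|\le R$, the function is bounded by $\|g\|_\infty$ times
$$\sup_{0<|a|\le\|g\|_\infty}\frac{|\psi(U(\tau)+a)-\psi(U(\tau))-q(\tau)a|}{|a|}.$$
This quantity is bounded and tends to zero almost everywhere. Choosing $R$ large and using dominated convergence proves (4).

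The operator $M_m$ is periodic convolution with $\frac\alpha2\sum_{i\in\mathbb Z}e^{-|\tau+2\pi Ki|}$. Hence $\|M_mh\|_\circ\le C_1\|h\|_2$, with $C_1$ independent of $K$. As $K\to\infty$,
$$\|M_mF-U\|_\circ\to0,\qquad \|q(M_m-M)\|_{L_2\to L_2}\to0. \tag{5}$$
The first limit follows from $U=MF$ and the exponential decay of $F$. For the second, $|(M_m-M)h|=O(e^{-\pi K/2})\|h\|_2$ on $|\tau|\le\pi K/2$, while $q\in L_2$ and $q$ is uniformly small elsewhere.

*Step 2: a fixed point.* Take $\rho_0\le1$ and
$$B_0=2\alpha\|q\|_2+\|\chi\|_1+\|F\|_1+LC_0^2(\|F\|_2+1)^2 .$$
For $f=F+h\in\mathcal F$ with $h\perp F'$, and $c\in[-1,1]$, write
$$u=M_{t(c)}f=U+g+v,\qquad g=M_mf-U,\qquad v=M_{t(c)-m}f .$$
For large $K$, (5), (a) and (b) give
$$\|g\|_\circ\le2C_1\rho,\qquad\|v\|_2\le(C_0+\alpha)\|f\|_2,\qquad\|v\|_\infty\le\sigma(\|f\|_1+\|f\|_2).$$
We take $\rho_0$ and $\sigma$ so small that
$$\|g\|_\infty+\|v\|_\infty<\min\{1,1/\|\chi'\|_1\}. \tag{6}$$

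Split the remainder $E=\psi(u)-F-qMh$ as
$$E=[\psi(U+g+v)-\psi(U+g)]+[\psi(U+g)-F-qg]+q(g-Mh).$$
By (3), the first term has $L_2$-norm at most $L(\|U+g\|_2+\|v\|_2)\|v\|_\infty=O(\sigma)$. The second is $o(\rho)$ by (4). The third tends to zero as $K\to\infty$ by (5). Choosing first $\rho_0$, and then $\sigma$ and $K_0$ in terms of $\rho$, we obtain
$$\|h^+\|_2+|\lambda|\le\rho\qquad\text{for }(h^+,\lambda)=\mathcal A^{-1}E .$$
Moreover,
$$h^+=qM(h^+-h)+\lambda\chi+\psi(u)-F, \tag{7}$$
and $\|\psi(u)\|_1\le L\|u\|_2^2$ by (3). Hence $\|h^+\|_1\le B_0$.

Let $c^+$ be the point of $[-1,1]$ nearest to $c-Q_c(f)$. The map $(h,c)\mapsto(h^+,c^+)$ sends a closed, bounded, convex subset of $L_2\times\mathbb R$ into itself. It is continuous and compact: $qM$ is compact, and for fixed $K$ the function $u$ depends continuously on $(h,c)$ and stays bounded in the periodic Sobolev space $H^1(I_K)$.

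Schauder's theorem gives a fixed point. Condition (c) excludes $c=\pm1$, so $Q_c(f)=0$. By (7), $f=\psi(u)+\lambda\chi$.

*Step 3: $\lambda$ vanishes.* Take $K_0$ so large that $\chi$ is supported inside $I_K$. Parseval's identity and periodicity give
$$\int_{I_K}fu'=-\frac2KQ_c(f)=0,\qquad\int_{I_K}\psi(u)u'=0 .$$
Hence $\lambda\int\chi u'=0$. By (6), $\int\chi u'=1-\langle\chi',u-U\rangle\ne0$. Therefore $\lambda=0$ and $u$ is nonconstant. ∎

### 4.3 Construction of the Plant

We now build sequences $t(c)$ from the plot of $H$. The proof uses the averaging and realization lemmas in Appendices A and B.

**Proposition 2.** *Let $H$ be a stable plant and $0<k\le\sup\mu_\psi$. In case (P), assume also that $\psi\in[0,k]$. Suppose that $(1/k,0)$ is an interior point of $\operatorname{conv}\Pi(H)$.*

*Then there is a stable plant $\tilde H$ for which $u=\tilde H\psi(u)$ has a nonconstant periodic solution. In case (C) one can take $\tilde H\in\mathcal P(H)$. In cases (O) and (P) one can take $\Pi(\tilde H)$ arbitrarily close to $\Pi(H)$ in Hausdorff distance.*

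*Proof. Step 1: the target averages.* Write $p=p_H$ and $p(\infty)=(0,Y_\infty)$. In cases (C) and (O), $Y_\infty=0$. Choose $\beta_0>0$ such that the square of half-width $\beta_0$ around $(1/k,0)$ lies in $\operatorname{conv}\Pi(H)$. Choose $\alpha\in(1/k,1/k+\beta_0)$ as in Lemma 3, with
$$|Y_\infty|(\alpha k-1)<\beta_0. \tag{8}$$
For $0<\beta\le\beta_0$, define
$$\bar p(\xi,c)=\big(m(\xi),Y(\xi,c)\big):=\frac{(\alpha,c\beta)+\xi^2(0,Y_\infty)}{1+\xi^2}\in\operatorname{conv}\Pi(H).$$
In case (P) take $\beta=\beta_0$. In the other cases $\beta$ is fixed at the end of Step 2.

*Step 2: the sign condition for the targets.* Let $W(\xi)=\xi$ in cases (C) and (O), and $W=1$ in case (P). Put
$$S_c(f)=\sum_{n\ge1}W(\xi_n)Y(\xi_n,c)|f_n|^2,\qquad a_i=\frac1{2\pi}\int_0^\infty\frac{\xi^i|\hat F(\xi)|^2}{1+\xi^2}\,d\xi>0$$
for $i=0,1,2$. We let $K\to\infty$, using Riemann sums on bounded frequency ranges and Parseval's identity for the tails. Then $S_c(F)\to c\beta a_1$ in cases (C) and (O), and $S_c(F)\to c\beta_0a_0+Y_\infty a_2$ in case (P).

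In case (P), integrating the sector inequality $F^2\le kUF$ gives $a_0+a_2\le\alpha ka_0$. By (8), $|Y_\infty|a_2<\beta_0a_0$.

Apply Proposition 1 with $C_0=\|H\|_\infty+1$. The weight $WY/\beta$ is bounded, and in cases (C) and (O) it does not depend on $\beta$. So there are $s_0>0$ and $\rho\in(0,\rho_0]$, independent of the remaining choice of $\beta$, such that
$$\pm S_{\pm1}(f)\ge s_0\beta\qquad\text{for all }f\in\mathcal F\text{ and all large }K. \tag{9}$$
Fix this $\rho$ and the corresponding $\sigma$. In cases (C) and (O), fix $\beta$ so small that $\frac1{\pi K}\sum_{n\ge1}Y(\xi_n,c)^2\le\sigma^2/4$ for all $K\ge1$ and all $c$.

*Step 3: the plants.* Let $\Xi\ge1$ and $\varepsilon,\delta\in(0,1)$, and put $N=\lfloor\Xi K\rfloor$. Choose a compact interval $J$ of admissible frequencies such that each point of $\operatorname{conv}\Pi(H)$ is at distance less than $\varepsilon$ from $\operatorname{conv}p(J)$.

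Lemma 4 provides continuous functions $\omega_1,\dots,\omega_N:[-1,1]\to J$. Lemma 5 then provides $\Omega>0$ and plants $H_c$. Set
$$t_n(c)=H_c(jn\Omega),\qquad Y_n(c)=w(n\Omega)\operatorname{Im}t_n(c).$$
Below, the implied constants do not depend on $\Xi,\varepsilon,K$ or $\delta$. With $d_n$ as in Lemma 4, for $1\le n\le N$,
$$(\operatorname{Re}t_n,Y_n)=\bar p(\xi_n,c)+d_n(c)+O(\varepsilon+\delta).$$
For $n>N$,
$$|t_n|\le\delta/n,\qquad m(\xi_n)\le\alpha\xi_n^{-2},\qquad W(\xi_n)|Y_n-Y(\xi_n,c)|=O(\delta+\Xi^{-1}).$$
In case (P) we also have $\operatorname{Im}t_n=O(\delta/n)$ for all $n\ge1$, because $\Omega\ge1/\delta$. Condition (a) therefore holds for small $\delta$.

*Step 4: conditions (b) and (c).* Apply the second bound in (2) to the terms $d_n$, and the first bound to all other terms, including $n=0$. This gives
$$|t(c)-m|_*\le\sigma/2+O\big(\Xi^{-1}+(\varepsilon+\delta)\Xi\big)+o(1).$$
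Here $o(1)\to0$ as $K\to\infty$ for fixed $\Xi$ and $\varepsilon$, uniformly in $c$ and $\delta$.

Writing $|f_n|^2$ as a double integral shows that
$$\Big|\sum_{n=1}^NW(\xi_n)d_n|f_n|^2\Big|\le\frac{\|f\|_1^2}{2\pi K}\sup_\tau\Big|\sum_{n=1}^NW(\xi_n)d_ne^{j\xi_n\tau}\Big|=o(1).$$
Hence, uniformly on $\mathcal F$,
$$\sum_{n\ge1}W(\xi_n)Y_n(c)|f_n|^2=S_c(f)+O\big(\Xi^{-1}+(\varepsilon+\delta)\Xi\big)+o(1).$$
The left side is a positive multiple of $Q_c(f)$. Choose, in this order, $\Xi$ large, $\varepsilon$ small, $K$ large and $\delta$ small. Then (b) holds, and (c) follows from (9).

Proposition 1 gives $c$ and $u$. In the time variable $\tau/(K\Omega)$, the steady-state response of $\tilde H=H_c$ to $\psi(u)$ is $u$. The remaining claims are part of Lemma 5, since $\delta$ may be arbitrarily small. ∎

## 5. Converse Theorems

### 5.1 A Converse Circle Criterion

**Theorem 1.** *Let $G$ be a plant and $\phi$ a regular nonlinearity such that $\kappa=\phi'(0)$ is stabilizing. Suppose that, for some $b\ne0$, $\operatorname{Nyq}(G)$ enters the critical disk of the interval with endpoints $\kappa$ and $\mu_\phi(b)$. Then $\Sigma(\tilde G,\phi)$ oscillates for some $\tilde G\in\mathcal P(G)$.*

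*Proof.* Write $\mu_\phi(b)-\kappa=\varsigma k$ with $k>0$ and $\varsigma=\pm1$. Put
$$\psi(x)=\varsigma(\phi(x)-\kappa x),\qquad H=-\frac{\varsigma G}{1+\kappa G}.$$
Then $H$ is stable, $\psi'(0)=0$ and $\mu_\psi(b)=k$.

Since $1/H=\varsigma(-1/G-\kappa)$, the hypothesis says that $1/H(j\omega_0)$ is interior to $D_{[0,k]}$ for some $\omega_0$. Equivalently, $\operatorname{Re}H(j\omega_0)>1/k$. After moving $\omega_0$ slightly, $H(j\omega_0)$ is not real. Indeed, otherwise $H(s)=H(-s)$, which is impossible for a stable plant. The triangle with vertices $0$ and $H(\pm j\omega_0)$ then contains $1/k$ in its interior.

Case (C) of Proposition 2 gives a Foster function $Z$ such that $u=(H\circ Z)\psi(u)$ has a nonconstant periodic solution. For $\tilde G=G\circ Z$, the unforced Lur'e system reads
$$\dot x=(A-\kappa BC)x-\varsigma B\psi(Cx).$$
Here $A-\kappa BC$ is Hurwitz by Lemma 1, and the linear part has transfer function $H\circ Z$. Its periodic state response to $\psi(u)$ is the required solution. ∎

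**Corollary 1.** *Let $\phi$ be anchored in $[k_1,k_2]$, and let $G$ be a plant whose diagram is not tangent to the critical disk. The following are equivalent.*

1. *The circle criterion holds for $G$ and $[k_1,k_2]$.*
2. *The origin of $\Sigma(\tilde G,\phi)$ is globally exponentially stable for every $\tilde G\in\mathcal P(G)$.*

*If $\phi'(0)$ is stabilizing and these statements fail, then $\Sigma(\tilde G,\phi)$ oscillates for some $\tilde G\in\mathcal P(G)$.*

*Proof.* Statement 1 implies statement 2 by Lemma 1 and the circle criterion. Statement 2 implies, by linearization, that $\phi'(0)$ is stabilizing. If $\phi'(0)$ is stabilizing and statement 1 fails, the diagram enters the critical disk. As $\mu_\phi(b)$ tends to the other endpoint of $[k_1,k_2]$, Theorem 1 applies for large $b$. ∎

For instance, take $\phi(x)=k_1x+(k_2-k_1)\tanh x$. If all gains in $[k_1,k_2]$ are stabilizing and the diagram enters the critical disk, the corollary gives a counterexample to the Kalman conjecture with exactly that diagram.

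### 5.2 The Off-Axis Circle and Popov Criteria

**Theorem 2.** *Consider case (O) or (P). Let $\phi$ be anchored in $[0,k]$ with $\phi'(0)=0$, for example $\phi=k\operatorname{dz}$. Let $G$ be a plant for which all gains in $[0,k]$ are stabilizing. Suppose that (1) fails strictly, in the sense that*
$$\operatorname{conv}\Pi(G)\cap(-\infty,-1/k)\ne\emptyset .$$
*Then, for every $\delta>0$, there is a plant $\tilde G$ such that all gains in $[0,k]$ stabilize $\tilde G$, the plot $\Pi(\tilde G)$ is within Hausdorff distance $\delta$ of $\Pi(G)$, and $\Sigma(\tilde G,\phi)$ oscillates.*

*Proof.* Put $H=-G$ and $\psi=\phi$, so that $\sup\mu_\psi=k$. The compact set $\Pi(H)$ misses $[1/k,\infty)$, while its convex hull contains a real point $\alpha_0>1/k$. Hence $\Pi(H)$ has points strictly above and strictly below the real axis. It also contains the real point $H(0)<1/k$. Together with $\alpha_0$, these points have $1/k$ in the interior of their convex hull.

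Apply Proposition 2 and put $\tilde G=-\tilde H$. If the plots are close enough, $\Pi(\tilde H)$ also misses $[1/k,\infty)$. Since $\tilde G$ is stable, all gains in $[0,k]$ are then stabilizing. ∎

### 5.3 Exactness of the Gain Bound

**Theorem 3.** *Let $G$ be a plant and $\phi$ a globally Lipschitz nonlinearity.*

*(i) If $[k_1,k_2]$ is the smallest interval with $\partial\phi\in[k_1,k_2]$, then*
$$\sup_{\tilde G\in\mathcal P(G)}\Gamma(T_{\tilde G})=\frac1{\operatorname{sep}(G;k_1,k_2)}.$$

*(ii) If $\phi$ is odd and $[k_1,k_2]$ is the smallest interval with $\phi\in[k_1,k_2]$, then the same formula holds for $\gamma$.*

*Proof. Upper bound.* This is the bound of [1], and we include a direct argument. Let $D=D_{[k_1,k_2]}$ have center $k_0$ and radius $R$, and assume $\operatorname{sep}>0$. Write $\Delta$ for the difference of two trajectories, the first of which is zero in (ii). Lemma 1 and Parseval's identity give
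$$\|\Delta e+k_0\Delta y\|\ge(R+\operatorname{sep})\|\Delta y\|.$$
Since $\|\Delta\phi(y)-k_0\Delta y\|\le R\|\Delta y\|$, we obtain $\|\Delta r\|\ge\operatorname{sep}\cdot\|\Delta y\|$.

*Test signals.* Call $v\in\mathbb C$ *attainable* if, for each $\varepsilon>0$, there are real zero-mean $y_1\ne y_2$ in $L_2(0,2\pi)$ and a real Fourier multiplier $V$ with
$$\|\Delta\phi(y)-V\Delta y\|\le\varepsilon\|\Delta y\|,$$
where $V$ multiplies each nonzero harmonic by $v$ or $\bar v$. In (ii) we require $y_1=0$. The attainable set is closed. Since $\phi$ is Lipschitz, the $y_i$ may be replaced by zero-mean trigonometric polynomials.

We claim that every point of $\partial D$ is attainable. The points
$$v=\frac{k_a+j\theta k_b}{1+j\theta},\qquad\theta\in\mathbb R, \tag{10}$$
are dense in the circle with diameter $[k_a,k_b]$, and changing the sign of $\theta$ conjugates $v$. It therefore suffices to attain (10) for $k_a$ and $k_b$ arbitrarily close to $k_1$ and $k_2$.

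For (i), choose points $a,b$ where $\phi$ is differentiable, with $k_a=\phi'(a)$ and $k_b=\phi'(b)$. Let $P$ take the values $1,0,-1,0$ on the four quarters of the period, and let $\tilde P=P(\cdot-\pi/2)$. Both have only odd harmonics, and $\tilde P_n=\pm jP_n$. For $y_1=a|P|+b|\tilde P|$ and $\Delta y=h(P+\theta\tilde P)$,
$$\Delta\phi(y)=h(k_aP+\theta k_b\tilde P)+o(h).$$
Up to the error $o(h)$, the ratio at each harmonic is (10) or its conjugate. To obtain zero means, add the same constant to $y_1$ and $y_2$ on a set of small measure. This changes $\Delta\phi(y)$ only on that set, and by $O(h)$ pointwise.

For (ii), choose $a,b\ne0$ with $k_a=\phi(a)/a$ and $k_b=\phi(b)/b$. Take primes $p_1\equiv1$ and $p_2\equiv3\pmod4$, and divide the period into $p_1p_2$ equal cells. On cell $i$, define with Legendre symbols
$$P=\Big(\frac i{p_1}\Big)\mathbf 1_{p_2\mid i},\qquad\tilde P=\Big(\frac i{p_2}\Big)\mathbf 1_{p_1\mid i}.$$
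These functions have zero means, disjoint supports and values in $\{0,\pm1\}$. As $\phi$ is odd, $y_2=aP+b\tilde P$ satisfies $\phi(y_2)=k_aaP+k_bb\tilde P$.

The quadratic Gauss sums modulo $p_1$ and $p_2$ equal $\sqrt{p_1}$ and $j\sqrt{p_2}$ [28]. Hence $\tilde P_n=\pm j\sqrt{p_2/p_1}\,P_n$ whenever $n$ is coprime to $p_1p_2$. The other harmonics carry the fraction $1/p_2$ of the energy of $P$, and $1/p_1$ of that of $\tilde P$.

So the ratio is (10) or its conjugate, with $\theta=(b/a)\sqrt{p_2/p_1}$, up to a relative error that vanishes as the primes grow. By the prime number theorem in arithmetic progressions, $p_2/p_1$ can approach any positive number. The claim follows.

*Lower bound.* Fix $v\in\partial D$ and $\omega_0$ with $G(j\omega_0)\notin\{0,\infty\}$. Take trigonometric polynomials $y_1,y_2$ for $v$ and $\varepsilon$, of degree at most $N$. By Lemma 2, choose $Z$ with $Z(jn)=\pm j\omega_0$ for $1\le n\le N$, with the plus sign where $V$ multiplies by $v$.

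Let $\tilde G=G\circ Z$. The trigonometric polynomials $e_i=\tilde G^{-1}y_i$ define periodic trajectories of $\tilde G$, and
$$\|\Delta e+\Delta\phi(y)\|\le\big(|G(j\omega_0)^{-1}+v|+\varepsilon\big)\|\Delta y\|.$$
By controllability, we can steer the state from zero onto each trajectory, follow it for many periods, and steer back to zero. In (ii), the first trajectory stays at zero. The steering segments do not depend on the number of periods. The gain of $T_{\tilde G}$ in question is therefore at least $(|G(j\omega_0)^{-1}+v|+\varepsilon)^{-1}$.

Finally, $\operatorname{Nyq}(G)^{-1}$ is connected and contains $\infty$. So its distance to $-\partial D$ equals its distance to $-D$. Taking the supremum over $v$, $\omega_0$ and $\varepsilon$ completes the proof. ∎

### 5.4 Incremental Stability

When the diagram enters the critical disk, Theorem 3 excludes a gain bound common to all plants. In the incremental case, a single plant already fails. The passage from time-varying gains to increments in the proof follows the idea of [22].

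**Theorem 4.** *Let $\phi$ be globally Lipschitz with smallest slope interval $[k_1,k_2]$, $k_1<k_2$. Let $G$ be a plant whose diagram is not tangent to the critical disk. Then $\Sigma(\tilde G,\phi)$ is incrementally stable for every $\tilde G\in\mathcal P(G)$ if and only if the circle criterion holds.*

*Proof.* Sufficiency follows from Lemma 1 and Section 2.3. Suppose the criterion fails. We first find $\tilde G\in\mathcal P(G)$ and a measurable gain $\kappa(t)$, with values in a compact subinterval of $(k_1,k_2)$, such that
$$\dot x=(A-\kappa(t)BC)x$$
has a solution with $Cx\notin L_2$.

If some constant in $(k_1,k_2)$ is not stabilizing, take this constant and $\tilde G=G$, and use observability. Otherwise the diagram enters the critical disk of some $[k_1',k_2']\subset(k_1,k_2)$. Corollary 1, applied to $\phi_0(x)=k_1'x+(k_2'-k_1')\operatorname{dz}(x)$, gives $\tilde G$ and a nonzero periodic output $y$. Take $\kappa=\phi_0(y)/y$, with the value $k_1'$ where $y=0$.

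Redefine $\kappa$ to be constant on $[0,1]$. Choose an input $r_0$, supported in $[0,1]$, that steers the linear loop from zero onto this solution. Given $\Gamma_0>0$, the output $y$ then satisfies $\|y\|_{L_2[0,\Theta]}>\Gamma_0\|r_0\|$ for some $\Theta$.

Choose $a,b$ such that $\phi'(a)$ and $\phi'(b)$ exist and enclose the range of $\kappa$. Step functions with these two values approximate $\kappa$ weak-$*$ on $[0,\Theta]$, and the corresponding solutions converge uniformly. We may therefore assume that $\kappa=\phi'(y_0)$ for a step function $y_0$ with values in $\{a,b\}$.

For small $h>0$, choose a smooth $y_1$ that vanishes near $t=0$ and satisfies $\|y_1-y_0\|_{L_2[0,\Theta]}=o(h)$. Since $1/\tilde G$ is a polynomial plus a proper function, $y_1=\tilde Ge_1$ on $[0,\Theta]$ for a smooth $e_1$.

Put $e=r_0-\kappa y$. The trajectories $(e_1,y_1)$ and $(e_1+he,y_1+hy)$ of $\Sigma(\tilde G,\phi)$ have external inputs that differ by
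$$he+\phi(y_1+hy)-\phi(y_1)=hr_0+o(h)\qquad\text{in }L_2[0,\Theta].$$
Extend both inputs by zero. If the system were incrementally stable, letting $h\to0$ would give $\Gamma(T_{\tilde G})\ge\Gamma_0$. As $\Gamma_0$ is arbitrary, this is a contradiction. ∎

## 6. Examples

### 6.1 A Second-Order Plant with Saturation

Let $G(s)=1/(s+1)^2$ and $\phi=k\operatorname{sat}$ with $k>0$. The Nyquist diagram is a cardioid, and
$$\min_\omega\operatorname{Re}G(j\omega)=\min_\omega\frac{1-\omega^2}{(1+\omega^2)^2}=-\frac18 .$$
The circle criterion thus holds exactly for $k<8$. The Popov criterion, in contrast, shows that this plant is stable for every $k$.

By Corollary 1, the value $8$ is nevertheless the threshold for the cardioid. For each $k>8$, some stable plant with this diagram is stabilized by every nonnegative gain and yet oscillates with $k\operatorname{sat}$.

For $2\le k<8$, we have $\min_\omega|(1+j\omega)^2+k/2|=\sqrt{2k}$. By Theorem 3, the worst-case gain and the worst-case incremental gain over $\mathcal P(G)$ both equal $(\sqrt{2k}-k/2)^{-1}$.

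### 6.2 A Band-Pass Plant with a Deadzone

Let $G(s)=s^2/(s^2+s+1)^2$. Then $G(j\omega)=(1+j\nu)^{-2}$ with $\nu=\omega-1/\omega$, and every nonnegative gain is stabilizing. The minimal real part $-1/8$ occurs at $\nu=\pm\sqrt3$, with imaginary parts of opposite signs.

Hence (1) holds exactly for $k<8$, both in case (O) and in case (P). For $k>8$, Theorem 2 shows that either plot can be approximated by plots of plants that satisfy Kalman's hypothesis and oscillate with $k\operatorname{dz}$.

### 6.3 The Cubic Nonlinearity

For $\phi(x)=x^3$, we have $\phi'(0)=0$ and $\mu_\phi(b)=b^2/2$. The interiors of the disks $D_{[0,b^2/2]}$ exhaust $\mathbb C_+$. By Theorem 1, every stable plant with $\operatorname{Re}G(j\omega)<0$ at some frequency shares its diagram with a plant that oscillates with the cubic.

## 7. Conclusion

For anchored nonlinearities, a test that uses only the Nyquist diagram as a set, the extended SRG and the nonlinearity cannot certify stability once the diagram enters the critical disk. The same holds for incremental stability with any Lipschitz nonlinearity. Such a test also cannot lower the incremental gain bound of [1] for any Lipschitz nonlinearity, or the non-incremental bound for any odd one. The off-axis circle and Popov criteria are likewise optimal for stable plants, among tests that tolerate a small error in the plot. Sharper criteria need further information, such as the frequency parametrization or the order of the plant.

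Several questions remain open. We do not treat tangency in the stability theorems, we do not bound the order of the constructed plants, and we do not show that their periodic solutions are attracting. For a regular nonlinearity that is not anchored, Theorem 1 covers only the disks determined by $\phi'(0)$ and $\mu_\phi$, which may be smaller than the critical disk of its sector. We also do not know whether oddness is needed in Theorem 3(ii).

## Appendix A. Averaging Along a Curve

**Lemma 4.** *Let $J$ be a compact interval of positive length, and let $p:J\to\mathbb R^2$ and $\bar p:[0,\Xi]\times[-1,1]\to\mathbb R^2$ be continuous. Suppose that $\operatorname{dist}(\bar p,\operatorname{conv}p(J))<\varepsilon$ everywhere.*

*For each $K$ there are continuous functions $\omega_n:[-1,1]\to J$ and $d_n:[-1,1]\to\mathbb R^2$, for $1\le n\le N=\lfloor\Xi K\rfloor$, such that*
$$|p(\omega_n(c))-\bar p(\xi_n,c)-d_n(c)|\le\varepsilon .$$
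*Moreover, for every continuous $W$ on $[0,\Xi]$,*
$$\lim_{K\to\infty}\ \sup_{c,\tau}\frac1K\Big|\sum_{n=1}^NW(\xi_n)d_n(c)e^{j\xi_n\tau}\Big|=0.$$

*Proof.* The means of $p$ under positive continuous probability densities on $J$ are dense in $\operatorname{conv}p(J)$. A finite partition of unity in $(\xi,c)$ therefore gives a jointly continuous family of such densities, whose means $\hat p(\xi,c)$ are within $\varepsilon$ of $\bar p(\xi,c)$.

Their quantile functions are jointly continuous. Evaluating them at $2\operatorname{dist}(\theta,\mathbb Z)$ gives a continuous function $\omega(\xi,c,\theta)\in J$, of period one in $\theta$, with $\int_0^1p(\omega(\xi,c,\theta))\,d\theta=\hat p(\xi,c)$. Put
$$d=p\circ\omega-\hat p,\qquad\omega_n(c)=\omega(\xi_n,c,\sqrt2n^2),\qquad d_n(c)=d(\xi_n,c,\sqrt2n^2).$$

The function $Wd$ is continuous and has zero mean in $\theta$. It is thus a uniform limit of finite sums of terms $a(\xi,c)e^{2\pi jl\theta}$, with integers $l\ne0$ and polynomials $a$. Weyl's estimate [27] states that, for irrational $\lambda$,
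$$\sup_{x\in\mathbb R}\Big|\sum_{n=1}^{N'}e^{2\pi j(\lambda n^2+xn)}\Big|=o(N').$$
Apply it with $\lambda=l\sqrt2$ and sum by parts. Each term then contributes $o(K)$, uniformly in $c$ and $\tau$. ∎

## Appendix B. Plants with Prescribed Harmonics

**Lemma 5.** *Let $H$ be a stable plant, $p=p_H$, $p(\infty)=(0,Y_\infty)$ and $\delta>0$. Let $\omega_1,\dots,\omega_N$ be continuous functions from $[-1,1]$ to the admissible frequencies. There are $\Omega>0$ and strictly proper $H_c\in RH_\infty$ such that $t_n(c)=H_c(jn\Omega)$ has the following properties.*

1. *The map $c\mapsto((1+|n|)t_n(c))_n$ is continuous into $\ell_\infty$, and $|t_0(c)-H(0)|\le\delta$.*
2. *For $1\le n\le N$, the point $(\operatorname{Re}t_n,w(n\Omega)\operatorname{Im}t_n)$ is within $\delta$ of $p(\omega_n(c))$.*
3. *For $n>N$, $n|t_n|\le\delta$. In case (P), also $|n\Omega\operatorname{Im}t_n-Y_\infty|\le\delta$ and $\Omega\ge1/\delta$.*
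4. *In case (C), $H_c\in\mathcal P(H)$. In cases (O) and (P), $\Pi(H_c)$ is within Hausdorff distance $\delta$ of $\Pi(H)$.*

*Proof.* In case (C), take $\Omega=1$ and $H_c=H\circ Z_{\omega(c)}$ from Lemma 2, with $\ell$ large. Properties 2 and 4 are immediate. Properties 1 and 3 follow from $H(j\omega)=O(1/\omega)$ and $H'(j\omega)=O(1/\omega^2)$.

In cases (O) and (P), choose $\Omega\ge1/\delta$ so large that $H$ itself satisfies property 3 with $\delta/2$. Write $p=(p^{(1)},p^{(2)})$ and
$$z_n(\omega)=p^{(1)}(\omega)+j\,p^{(2)}(\omega)/w(n\Omega),$$
so that $z_n(n\Omega)=H(jn\Omega)$. Given $\delta'>0$, choose complex polynomials $R_n(c,a)$ with $R_n(c,0)=0$ that approximate
$$z_n\big((1-a)n\Omega+a\,\omega_n(c)\big)-H(jn\Omega)$$
within $\delta'$ on $[-1,1]\times[0,1]$.

Consider the stable function $\Lambda(s)=l^{-1}\sum_{i=1}^l(1+2^is)^{-1}$. It satisfies $\Lambda(0)=1$ and
$$0\le\operatorname{Re}\Lambda(j\omega)\le1,\qquad|\operatorname{Im}\Lambda(j\omega)|\le4/l,\qquad|\Lambda(j\omega)|\le1/|\omega|.$$
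Choose $l$ so large that $|R_n(c,\Lambda)-R_n(c,\operatorname{Re}\Lambda)|\le\delta'$ on $j\mathbb R$. Let $\bar R_n$ have the conjugate coefficients, and for $\eta>0$ define
$$H_c(s)=H(s)+\sum_{n=1}^N\Big[R_n\Big(c,\Lambda\big(\tfrac{s-jn\Omega}{\eta}\big)\Big)+\bar R_n\Big(c,\Lambda\big(\tfrac{s+jn\Omega}{\eta}\big)\Big)\Big].$$
This function is real rational, stable, strictly proper and polynomial in $c$. This gives the continuity in property 1.

Let $\omega\ge0$. Outside the windows $|\omega-n\Omega|\le\sqrt\eta$, $1\le n\le N$, we have uniformly
$$(1+\omega)|H_c(j\omega)-H(j\omega)|=O(\sqrt\eta).$$
In the $n$th window, $H_c(j\omega)$ is within $2\delta'+O(\sqrt\eta)$ of $z_n(\omega')$ for some $\omega'\ge0$. At $\omega=n\Omega$ one can take $\omega'=\omega_n(c)$. Also, $w(\omega)=w(n\Omega)+O(\sqrt\eta)$ in this window.

Choosing first $\delta'$ and then $\eta$ small proves properties 1–3, and places $\Pi(H_c)$ within $\delta$ of $\Pi(H)$. For the reverse inclusion, the windows shrink as $\eta\to0$, so every point of $\Pi(H)$ is close to a value of $p$ outside them. ∎
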